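\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Doubling Merge Plans Distill Every Hidden-Direction\\ Diffusion Model in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory distillation compresses a diffusion sampler by merging its steps in some order. For Gaussian data, Gao and Li identified regimes in which sequential BOOT or vanilla distillation is the best order, and they left optimization in the Gaussian mixture regime open. We study this problem for data that are Gaussian outside a hidden subspace, which the student must discover. For one hidden direction, we prove that any plan whose horizon starts at two steps and at least doubles at each merge, as in progressive distillation, can be trained in polynomial time for every centered sub-Gaussian law along that direction. No condition on the number, separation or weights of the modes is needed. The reason is that the teacher cannot move samples appreciably without leaving a trace in a linear fit. A plan with two merges works in any fixed hidden dimension under a non-Gaussianity condition. Neither of the two Gaussian-optimal plans has such a guarantee. For sign-symmetric learners, each is exponentially slower than the other on some Gaussian mixture under noisy-gradient training, and superpolynomially slower under sample-based training if learning with errors is hard.
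\end{abstract}

\section{Introduction}

Diffusion models produce a sample by applying a denoising step many times~\cite{ho,ddim,sde}. Trajectory distillation trains a student to reproduce the whole computation in one step. Its main variants differ in how they group the teacher's steps. Vanilla distillation merges them all at once~\cite{luhman}, BOOT adds one step at a time from the noisy end~\cite{boot}, consistency distillation works from the clean end~\cite{cm}, and progressive distillation merges in pairs~\cite{salimans}.

Gao and Li~\cite{gaoli} formalized this choice as the selection of a \emph{merge plan}. For Gaussian data and a fixed training time per merge, they proved that sequential BOOT is optimal when the variance is at most one and that vanilla distillation is optimal when it is large. For Gaussian mixtures, they left both the optimization error and the choice of plan open. The answer there may be different: their CIFAR-10 comparison is won by progressive distillation, which neither theorem selects.

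Non-Gaussian data introduce an obstacle that a linear student never meets. The student has to find the directions on which the nonlinear part of the teacher depends. In this work, we ask whether \emph{one fixed merge plan makes these directions visible for every data distribution}. We use the standard model for such questions, in which the data are arbitrary on a hidden subspace and standard Gaussian on its complement. With one hidden direction, it already contains the parallel-pancake mixtures, which are hard to learn from samples~\cite{dks,clwe}.

Our starting point is that signal shrinkage, a source of error in~\cite{gaoli}, is also a learning signal. If $Z\sim\N(0,1)$ is a coordinate of the seed and $Y$ is the same coordinate of the output, then
\begin{equation}\label{eq:identity}
\E(Y-Z)^2=(\E Y^2-1)-2\,\E[(Y-Z)Z].
\end{equation}
A teacher that moves this coordinate must therefore change its variance or shrink its linear regression coefficient. A short merge at high noise measures the first effect, and a long merge measures the second. A doubling plan contains both kinds. Table~\ref{tab:summary} summarizes the consequences.

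\begin{table}[htb]
\centering\small
\caption{Merge plans for data with one hidden direction of variance $\lambda$. The spine lists the successive horizons of the final student (Section~\ref{sec:plans}). For consistency and progressive distillation, merges outside the spine are assumed accurate. Hardness is in the sense of Theorem~\ref{thm:lower}.}
\label{tab:summary}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Plan & Spine & Polynomial-time guarantee & Hard mixture\\
\midrule
Vanilla, sequential consistency & $(T)$ & if $\lambda$ is close to $1$ & exists\\
Sequential BOOT & $(2,3,\dots,T)$ & if $\lambda$ is not close to $1$ & exists\\
Progressive & $(2,4,8,\dots,T)$ & every distribution & none\\
Two-merge plan & $(2,T)$ & every distribution & none\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{A distribution-free guarantee for doubling plans.} For every centered sub-Gaussian law along a hidden direction, a linear fit followed by a mixture-of-experts fit matches the $T$-step teacher in dimension $d$ to error $T^{-c}$, in time polynomial in $d$ and $T$ (Theorem~\ref{thm:main}(a)).
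\item \textbf{Two merges suffice in any fixed hidden dimension.} If every hidden marginal differs from the standard Gaussian, one two-step merge followed by a vanilla merge has the same guarantee (Theorem~\ref{thm:main}(b)).
\item \textbf{A variance dichotomy for the Gaussian-optimal plans.} With one hidden direction, at least one of vanilla distillation and BOOT is efficient, and the variance tells which one to use (Theorem~\ref{thm:main}(c),(d)). The other can have exponential cost on a mixture with $2d^2+1$ components (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}

\paragraph{Theory of trajectory distillation}
We take merge plans, the two sequential variants and the initialization rule from~\cite{gaoli}. For mixtures, that paper bounds approximation error and its propagation. Gao, Li, Shi and Zhou~\cite{glsz} develop stability bounds and time grids, and Yakovlev~\cite{yakovlev} bounds approximation and estimation errors for one-step flow maps. These results do not address the computational cost of training along a given plan.

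\paragraph{Hidden directions and curricula}
Bardone, Merger and Goldt~\cite{bardone} and Wang~\cite{wang} study how a denoiser learns hidden non-Gaussian directions from data. There the cost depends on the order of the first informative moment. Our guarantee has no such dependence. The closest positive result known to us is that of Panigrahi et al.~\cite{panigrahi}, extended in~\cite{gupta}: intermediate training checkpoints of a teacher supply low-degree signals for sparse parity. Our intermediate targets come from the sampling trajectory of an exact teacher, and we prove that the signal exists throughout a nonparametric class. The procedure of finding features with one gradient step and then fitting a last layer follows~\cite{ba,damian}.

\paragraph{Computational lower bounds}
Parallel pancakes were introduced in~\cite{dks}. Their lattice version and periodic neurons are cryptographically hard to learn~\cite{clwe,szb,gvv}. Using the symmetry of a training algorithm to turn one target into a hard family is due to Ng~\cite{ng}, and Abbe and Boix-Adser\`a~\cite{abbe} combined sign symmetry with cryptographic reductions. Section~\ref{sec:hard} uses these methods. What we add is a construction of Gaussian mixtures whose finite-step distillation targets are periodic, even when BOOT evaluates the teacher at the student's own outputs.

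\section{Background}

We describe the teacher in Section~\ref{sec:teacher}, merge plans in Section~\ref{sec:plans} and the training model in Section~\ref{sec:learners}.

\subsection{Data and teacher}\label{sec:teacher}

\begin{assumption}[Hidden-subspace data]\label{as:data}
The data law $p_{\rm data}$ is that of $UX+(I-UU^\top)\xi$. Here $U\in\R^{d\times r}$ has orthonormal columns, $\xi\sim\N(0,I_d)$, and $X\sim\nu$ is independent of $\xi$, with $\E X=0$ and $\E e^{|X|^2/L}\le2$.
\end{assumption}

Let $\Sigma=\E XX^\top$. When $r=1$, we write $w$ for $U$ and $\lambda$ for $\Sigma$. If $\nu$ is a Gaussian mixture, then so is $p_{\rm data}$. As in~\cite{gaoli}, component covariances may be singular.

Constants $c,C>0$ depend only on $L$ and $r$ and may change between occurrences. We assume that $T$ exceeds such a constant. We write $Y\approx Y'$ when $\|Y-Y'\|_{L^2}\le CT^{-c}$. Throughout, $Z\sim\N(0,I_r)$.

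We count steps from the noisy end. For $\theta\in[0,\pi/2]$, put $\alpha=\sin\theta$ and $\sigma=\cos\theta$, and let $p_\theta$ be the law of $\alpha X+\sigma Z$ with $X,Z$ independent.

\begin{assumption}[Noise schedule]\label{as:schedule}
For some $h$ with $(T-1)h<\pi/2\le Th$, the grid is $\theta_n=nh$ for $0\le n<T$ and $\theta_T=\pi/2$.
\end{assumption}

The choice $h=\pi/(2T)$ is the cosine schedule. Other choices shorten the last step. For $\theta<\pi/2$, define the denoiser and velocity
\[
D_\theta(x)=\E[X\mid\alpha X+\sigma Z=x],\qquad v_\theta(x)=\frac{D_\theta(x)-\alpha x}{\sigma}.
\]
If $\varphi$ is the standard Gaussian density, Tweedie's formula gives $v_\theta=\cot\theta\,\nabla\log(p_\theta/\varphi)$. Let $\Phi_\theta$ be the flow of $\dot x=v_\theta(x)$ started at angle $0$, so that $\Phi_\theta(Z)\sim p_\theta$.

The teacher is DDIM~\cite{ddim} with the exact denoiser. With $h_n=\theta_{n+1}-\theta_n$, its steps on the hidden subspace and their compositions are
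\[
f_n(x)=\cos(h_n)\,x+\sin(h_n)\,v_{\theta_n}(x),\qquad G_{n,n'}=f_{n'-1}\circ\dots\circ f_n .
\]
On the complement, the first $n$ steps multiply by $\kappa_n=\prod_{i<n}\cos h_i=1-O(1/T)$. The composite operator on $\R^d$ is therefore
\begin{equation}\label{eq:composite}
\T_{n,n'}(x)=U\,G_{n,n'}(U^\top x)+\frac{\kappa_{n'}}{\kappa_n}(I-UU^\top)x .
\end{equation}

\subsection{Merge plans and their spines}\label{sec:plans}

A merge replaces two or more consecutive operators by a student trained on their composition. Under the rule of~\cite{gaoli}, this student is initialized from the noisiest of them. The final student thus inherits parameters only through the merges that contain the first teacher step. We call these merges the \emph{spine} and record their horizons $2\le n_1<\dots<n_m=T$, with $n_0=0$.

The remaining merges only supply substitutes for the segments $\T_{n_{j-1},n_j}$. We take these segments to be exact, and our upper bound also tolerates small errors in them. Every spine is itself a merge plan, in which the segments are computed by running the teacher.

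\begin{definition}[Doubling plan]
A plan is \emph{doubling} if $n_1=2$ and $n_{j+1}\ge2n_j$ for $1\le j<m$.
\end{definition}

Progressive distillation and the two-merge plan $(2,T)$ are doubling.

\subsection{Learners}\label{sec:learners}

We write the student after merge $j$ in residual form, $F_j(z)=\kappa_{n_j}z+R_j(z)$, with $R_0=0$. Its skip term is exact outside the hidden subspace. The first teacher step is $z\mapsto\kappa_1z$, so initializing from it gives zero residual. The target for $R_j$ is
\begin{equation}\label{eq:target}
Y_j(z)=\T_{n_{j-1},n_j}(F_{j-1}(z))-\kappa_{n_j}z .
\end{equation}
A training pair is $(z,y)=(z,Y_j(z)+\eta\xi)$, where $z,\xi\sim\N(0,I_d)$ are independent and $\eta\in[0,1]$ is the output noise level.

A \emph{sample-based learner} receives independent training pairs. A \emph{noisy-gradient learner} adaptively chooses functions $\phi(z,y)\in[-1,1]$ and receives $\E\phi(z,y)$ plus independent $\N(0,\tau^2)$ noise. Each clipped, noisy partial derivative of a population loss is one such query. Both kinds of learner keep their memory between merges.

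\section{Shrinkage as a learning signal and the efficiency of doubling plans}

Section~\ref{sec:stability} shows that the teacher is stable under small perturbations, uniformly in $\nu$. Section~\ref{sec:response} proves that a doubling plan produces a linear signal before the teacher has moved appreciably. Section~\ref{sec:algorithm} combines the two facts. Assumptions~\ref{as:data} and~\ref{as:schedule} hold throughout.

\subsection{Stability of the teacher}\label{sec:stability}

\begin{lemma}[Posterior moments]\label{lem:moments}
For each $k\ge1$ and all $\theta<\pi/2$, we have $\E[|X|^k\mid\alpha X+\sigma Z=x]\le C_k(1+|x|)^k$. In particular, $|v_\theta(x)|\le C(1+|x|)/\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By Jensen's inequality for the normalizing constant, the posterior density with respect to $\nu$ is at most
\[
\exp\bigl((|x|^2+\E|X|^2-|x-\alpha X|^2)/(2\sigma^2)\bigr).
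\]
If $\theta\le\pi/4$, the posterior mean of $e^{|X|^2/L}$ is thus at most $Ce^{|x|^2}$. If $\theta\ge\pi/4$, the posterior probability that $|x-\alpha X|^2>|x|^2+\E|X|^2+u$ is at most $e^{-u/2}$. Integrating the tails proves both cases.
\end{proof}

A sequence $x_n,\dots,x_{n'}$ is a \emph{trajectory from $x$ with defect $\varepsilon$} if
\[
|x_n-x|+\sum_{i=n}^{n'-1}|x_{i+1}-f_i(x_i)|\le\varepsilon .
\]

\begin{lemma}[Growth and stability]\label{lem:stability}
\textup{(i)} Every trajectory from $x$ with defect $1$ satisfies $|x_{n'}|\le C\sqrt{\log T}\,(1+|x|)$.

\textup{(ii)} For each $b\in(0,1]$ there is $b'>0$, depending only on $b,L,r$, such that the following holds for all large $T$. Put $A=T^{b'}$ and let $\theta_*$ be the first grid angle with $\cos\theta_*\le A^{-4}$. There is a set $E\subset\R^r$ of Lebesgue measure at most $1/A$ such that, if $|z|\le A$, $z\notin E$ and $n\le T/2$, every trajectory from $\Phi_{\theta_n}(z)$ with defect $T^{-b}$ satisfies
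\[
|x_{n'}-\Phi_{\min(\theta_{n'},\theta_*)}(z)|\le1/A .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
\emph{A potential at low noise.} For $\theta\ge\pi/4$, use the coordinates $u=x/\sin\theta$ and $\varrho=\cot\theta$. Define $\Psi\ge0$ by the Gibbs formula
\[
\Psi(\varrho,u)^2=-2\varrho^2\log\E e^{-|u-X|^2/(2\varrho^2)}
=\min_q\bigl\{\E_q|u-X|^2+2\varrho^2\,\mathrm{KL}(q\|\nu)\bigr\},
\]
and set $\Psi(0,u)=0$. The minimizer is the posterior, whose mean is $D=D_\theta(x)$. As a minimum of $1$-Lipschitz functions, $\Psi$ is $1$-Lipschitz in $u$.

Step $i$ sends $u$ to $u'=u-\varepsilon_i(u-D)$, where $\varepsilon_i=1-\varrho'/\varrho\le C/(T-i)$. Keeping the same $q$ gives
\[
\Psi(\varrho',u')^2\le\Psi(\varrho,u)^2-\varepsilon_i|u-D|^2 .
\]
Let $\bar\Psi$ be the initial value of $\Psi$ plus the total defect in these coordinates. Both $\Psi$ and the sum of its decreases under teacher steps are at most $\bar\Psi$. Hence $\sum_i\varepsilon_i|u_i-D_i|^2\le2\bar\Psi^2$. Since $\sum_i\varepsilon_i\le C\log T$, Cauchy--Schwarz yields
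\begin{equation}\label{eq:length}
\sum_i|u_{i+1}-u_i|\le C\sqrt{\log T}\;\bar\Psi .
\end{equation}
For (i), use Lemma~\ref{lem:moments} and Gr\"onwall's inequality until the angle passes $\pi/4$. Then use~\eqref{eq:length} with $\Psi^2\le\E|u-X|^2$.

\emph{Part (ii), before $\theta_*$.} Use $t=\tan\theta$ and $y=x/\cos\theta$. The flow becomes $dy/dt=D(t,y)$, where $D(t,y)$ is the mean of the law proportional to $e^{t\ip yX-t^2|X|^2/2}\nu(dX)$. DDIM is Euler's method for this equation.

Take $b'<1/8$, so that $t\le2A^4$ and the step sizes are at most $A^C/T$. The exponents $C$ in this paragraph do not depend on $b'$. By Lemma~\ref{lem:moments}, exact trajectories from $|z|\le A$ stay in a ball of radius $A^C$. Within distance one of them, $D$ and its first two derivatives are bounded by $A^C$, since they are polynomials in $t$, $y$ and posterior moments.

The matrix $\nabla_yD$ is $t$ times a covariance, so its norm is at most its trace. Along the exact trajectory from $z$, Liouville's formula gives
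\[
\exp\int_0^{\tan\theta_*}\|\nabla_yD\|\,dt\le J(z),
\]
where $J$ is the Jacobian determinant of $z\mapsto y(\tan\theta_*)$. This map is injective, so $\int_{|z|\le A}J\le A^C$. Thus $J\le A^{C+1}$ outside a set $E$ of measure $1/A$.

Interpolate the perturbed trajectory by Euler segments, and let $\delta(t)$ be its distance from the exact one. The initial value and the jumps of $\delta$ total at most $A^CT^{-b}$. Between jumps, while $\delta\le1$,
\[
\delta'\le\bigl(\|\nabla_yD\|+A^C\delta\bigr)\delta+A^C/T .
\]
Choose $C_1$ so that $\int A^C\delta\,dt\le1$ as long as $\delta\le A^{-C_1}$. During that time, Gr\"onwall's inequality gives $\delta\le A^{C_2}T^{-b}$. Now choose $b'$ so small that
\[
A^{C_2}T^{-b}\le T^{-b/2}\le A^{-C_1-4}.
\]
The bound $\delta\le T^{-b/2}$ then persists up to $\theta_*$.

\emph{Part (ii), after $\theta_*$.} At the exact point at angle $\theta_*$, the change-of-variables formula gives $\E e^{-|y-tX|^2/2}=e^{-|z|^2/2}/J(z)$. Hence $\Psi^2=\varrho^2(|z|^2+2\log J)\le CA^{-6}$ there, and $\bar\Psi\le CA^{-3}$ for the perturbed trajectory. By~\eqref{eq:length}, $u$ moves by at most $C\sqrt{\log T}A^{-3}$. The factor $\sin\theta$ changes by at most $A^{-8}$, and $|u|\le CA\sqrt{\log T}$ by (i). This proves (ii).
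\end{proof}

\begin{corollary}[Stability in mean square]\label{cor:stability}
\textup{(i)} $W_2(\law G_{0,n}(Z),p_{\theta_n})\approx0$ for all $n$, and $G_{0,n}(Z)\approx\Phi_{\theta_n}(Z)$ for $n\le T/2$.

\textup{(ii)} Let $n\le T/2$, $V\approx\Phi_{\theta_n}(Z)$ and $|V|\le C(1+|Z|)$. If $Y$ is an average of endpoints $x_{n'}$ of trajectories from $V$ with defect $1/T$, then $Y\approx G_{0,n'}(Z)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
Apply Lemma~\ref{lem:stability}(ii) with a small constant $b$. By Markov's inequality, outside an event of probability $CT^{-c}$, both $Y$ and $G_{0,n'}(Z)$ lie within $1/A$ of $\Phi_{\min(\theta_{n'},\theta_*)}(Z)$. All three have fourth moments $O(\log^2T)$, so Cauchy--Schwarz handles the exceptional event. Finally, $W_2(p_{\theta_*},p_\theta)\le CA^{-4}$ for $\theta\ge\theta_*$, by using the same $X$ and $Z$ at both angles.
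\end{proof}

\subsection{The linear response of a merge}\label{sec:response}

Suppose that the student has learned nothing so far, so $R_{j-1}=0$. The best linear fit to the next target is $\E[Y_j(z)z^\top]=UB_jU^\top$, where
\[
B_j=\E\bigl[\bigl(G_{n_{j-1},n_j}(\kappa_{n_{j-1}}Z)-\kappa_{n_j}Z\bigr)Z^\top\bigr].
\]
We call $B_j$ the \emph{linear response}. A two-step first merge measures the covariance.

\begin{lemma}[The first merge]\label{lem:first}
If $n_1=2$, then $B_1=h^2(\Sigma-I)+O(h^3)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Since $v_0=0$, the residual is $\sin(h)\,v_h(\kappa_1Z)$. In the coordinates $(t,y)$ above, $D(0,y)=0$ and $\partial_tD(0,y)=\Sigma y$. Lemma~\ref{lem:moments} gives $|\partial_t^2D|\le C(1+|y|)^C$ for $t\le1$. Thus $v_h(x)=h(\Sigma-I)x+O(h^2(1+|x|)^C)$.
\end{proof}

For later merges, the untrained student feeds Gaussian inputs to a teacher segment that expects inputs from $p_\theta$. Applying~\eqref{eq:identity} repeatedly would lose a constant factor in the exponent at each of about $\log_2T$ merges, which would leave no useful bound. The next lemma avoids this. At high noise, doubling makes the non-Gaussian part of the response negative even for the mismatched inputs.

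\begin{lemma}[Doubling forces shrinkage]\label{lem:doubling}
Let $r=1$. There is a constant $\theta^\circ\in(0,1/2)$ such that, whenever $0<2\theta\le\theta'\le\theta^\circ$, the displacement $e(x)=\Phi_{\theta'}(\Phi_\theta^{-1}(x))-x$ satisfies
\[
2\,\E[Ze(Z)]\le|\lambda-1|-c\,\|\Phi_{\theta'}(Z)-Z\|_{L^2}^{20/9}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Put $\alpha=\sin\theta$ and $\beta=\sin\theta'$. Then $\beta/\alpha\ge2\cos(\theta'/2)\ge1.9$. Let $H_k$ be the orthonormal Hermite polynomials and $m_k=\E H_k(X)$. The density of $p_{\arcsin a}$ relative to $\varphi$ is $1+\psi_a$, where
\[
\psi_a=\sum_{k\ge2}a^km_kH_k,\qquad N(a)^2:=\sum_{k\ge2}a^{2k}m_k^2 .
\]

\emph{Pointwise bounds.} Mehler's formula reads
\[
\sum_{k\ge0}t^kH_k(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)}.
\]
Since $m_k^2\le\E H_k(X)^2$, it gives $N(a_0)\le1$ for a constant $a_0>0$. Write $N=N(\beta/2)$, so $N\le C\beta^2$. The function $\log N(a)$ is convex in $\log a$. Interpolating between $\beta/2$ and $a_0$ gives $N(20\beta)\le N^{0.9}$ if $\theta^\circ$ is small.

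Using $H_k'=\sqrt kH_{k-1}$, $k\le2^k$, Cauchy--Schwarz and Mehler's formula at $t=1/100$, we obtain for $a\le\beta$
\begin{equation}\label{eq:psi}
|\psi_a(x)|+|\psi_a'(x)|+|\psi_a''(x)|\le C(a/\beta)^2N^{0.9}e^{x^2/200}.
\end{equation}
Jensen's inequality in the formula for the density gives
\begin{equation}\label{eq:density}
\frac1{1+\psi_a(x)}\le\exp\frac{a^2(x^2+\lambda)}{2(1-a^2)}\le Ce^{x^2/200}.
\end{equation}

\emph{Linearizing the flow.} The trajectory started from $x$ at level $\alpha$ solves
\[
a\,\frac{dx_a}{da}=\frac{\psi_a'(x_a)}{1+\psi_a(x_a)} .
\]
For small $\theta^\circ$, Lemma~\ref{lem:moments} gives $x_a^2\le2x^2+3$. By~\eqref{eq:psi} and~\eqref{eq:density},
\begin{equation}\label{eq:move}
|x_a-x|\le CN^{0.9}e^{2x^2/100}.
\end{equation}
The right side of the differential equation therefore differs from $\psi_a'(x)$ by at most $C(a/\beta)^2N^{1.8}e^{3x^2/100}$. Integrating against $da/a$ gives $|e-e_1|\le CN^{1.8}e^{3x^2/100}$, where
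\[
e_1=\sum_{k\ge2}b_kH_{k-1},\qquad b_k=\frac{(\beta^k-\alpha^k)m_k}{\sqrt k}.
\]
Bound~\eqref{eq:move} also holds for trajectories started at level $0$, so $\|\Phi_{\theta'}(Z)-Z\|_{L^2}\le CN^{0.9}$.

\emph{The sign of the response.} The map $x\mapsto x+e(x)$ transports $p_\theta$ to $p_{\theta'}$. Comparing second moments, with all functions evaluated at $Z$, gives
\[
\E[(1+\psi_\alpha)(2Ze+e^2)]=(\beta^2-\alpha^2)(\lambda-1).
\]
The pointwise estimates then yield
\begin{equation}\label{eq:second}
2\,\E[Ze]\le|\lambda-1|-\E[e_1^2+2Z\psi_\alpha e_1]+CN^{2.7}.
\end{equation}
Set $u_k=\alpha^km_k$. From $xH_k=\sqrt kH_{k-1}+\sqrt{k+1}H_{k+1}$,
\[
\E[e_1^2+2Z\psi_\alpha e_1]
=\sum_{k\ge2}\Bigl(b_k^2+2\bigl((\beta/\alpha)^k-1\bigr)u_k^2+2\sqrt{k+1}\,u_kb_{k+2}\Bigr).
\]
The last term is at least $-\frac23b_{k+2}^2-\frac32(k+1)u_k^2$. Doubling enters through the inequality $2(1.9^k-1)\ge\frac32(k+1)$, valid for $k\ge2$. The sum is thus at least $\frac13\sum_kb_k^2$. This is at least $N^2/3$, because $|b_k|\ge(\beta/2)^k|m_k|$.

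For small $\theta^\circ$, \eqref{eq:second} becomes $2\E[Ze]\le|\lambda-1|-N^2/4$, which proves the lemma.
\end{proof}

\begin{proposition}[No response implies no motion]\label{prop:nomotion}
Let $r=1$ and let the plan be doubling. If $|B_i|\le2T^{-3}$ for all $i\le j$, then $G_{0,n_j}(Z)\approx Z$, with constants independent of $j$ and of the plan.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:nomotion}]
For $j\le1$, the claim follows from Lemma~\ref{lem:moments}. Let $j\ge2$, $n=n_{j-1}$ and $n'=n_j$. Then $n\le T/2$, and Lemma~\ref{lem:first} gives $|\lambda-1|\le C/T$.

Suppose first that $\theta_{n'}\le\theta^\circ$, and let $e$ be the exact displacement from $\theta_n$ to $\theta_{n'}$. Corollary~\ref{cor:stability} with $V=\kappa_n\Phi_{\theta_n}(Z)$ shows that $G_{n,n'}(\kappa_nx)\approx x+e(x)$ for $x\sim p_{\theta_n}$. By~\eqref{eq:density}, $\int x^2\varphi^2/p_{\theta_n}\le C$. Cauchy--Schwarz now gives $\E[Ze(Z)]\approx B_j\approx0$. Lemma~\ref{lem:doubling} and Corollary~\ref{cor:stability}(i) prove the claim, without using it for earlier merges.

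Only a bounded number of merges have $\theta_{n'}>\theta^\circ$. For these we use induction. If $G_{0,n}(Z)\approx Z$, then Corollary~\ref{cor:stability} gives
\[
G_{n,n'}(\kappa_nZ)\approx Y:=G_{0,n'}(Z),\qquad \E Y^2\approx1+(\lambda-1)\sin^2\theta_{n'}\approx1 .
\]
By~\eqref{eq:identity}, $\E(Y-Z)^2\approx-2B_j\approx0$. The exponent in $\approx$ decreases only a bounded number of times.
\end{proof}

\subsection{A polynomial-time learner}\label{sec:algorithm}

The learner knows $r$, $L$ and the schedule, but not $U$ or $\nu$. It uses fresh samples for each of the following steps.

\paragraph{Algorithm 1} In merge $j=1,\dots,m$:
\begin{enumerate}
\item If no router has been chosen, compute the empirical mean $\widehat B_j$ of $yz^\top$. Stack $\widehat B_1,\dots,\widehat B_j$ vertically. If the $r$th singular value of the stack is at most $T^{-3}$, return $R_j=0$. Otherwise choose the router $\widehat U\in\R^{d\times r}$ to be a uniformly random orthonormal basis of the leading $r$-dimensional right singular subspace, and keep it fixed from then on.
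\item If a router has been chosen, divide $[-M,M]^r$, where $M=\lceil\sqrt{\log T}\rceil$, into cubes of side $T^{-3}$. On each cell $\{z:\widehat U^\top z\in\text{cube}\}$, set $R_j$ to the empirical mean of $y$ over that cell. Set $R_j=0$ elsewhere.
\end{enumerate}

The matrix $\widehat B_j$ is one gradient step from zero for a linear residual under the squared loss. Step~2 minimizes the same loss over the offsets of an affine mixture of experts with hard gates.

To state the result for general $r$, define
\[
\Gamma(\nu)=\min_{|u|=1}W_2\bigl(\law\ip uX,\N(0,1)\bigr).
\]
For example, $\Gamma(\nu)\ge1/(4K)$ for every $K$-component mixture whose component covariances are at most $(8K)^{-2}I_r$. Indeed, $\N(0,1)$ has mass at most $0.4$ within distance $1/(2K)$ of any $K$ points.

\begin{theorem}[Efficient merge plans]\label{thm:main}
There are constants $c_0,c,C>0$, depending only on $L$ and $r$, with the following property. Suppose that one of these conditions holds:
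\begin{enumerate}
\item[(a)] $r=1$ and the plan is doubling;
\item[(b)] the spine is $(2,T)$ and $\Gamma(\nu)\ge T^{-c_0}$;
\item[(c)] $r=1$, the plan is vanilla, and $|\lambda-1|\le T^{-1/2}$;
\item[(d)] $r=1$, the plan is sequential BOOT, and $|\lambda-1|\ge T^{-1/2}$.
\end{enumerate}
Then, using $(dT)^C$ samples and arithmetic operations, Algorithm~1 returns with probability at least $1-1/T$ a student with
\[
\|F_m(z)-\T_{0,T}(z)\|_{L^2}\le CT^{-c},\qquad
W_2(\law F_m(z),p_{\rm data})\le C\bigl(T^{-c}+\sqrt d/T\bigr),
\]
and all its residuals are bounded by $C\log T$. The same holds for a noisy-gradient implementation with $(dT)^C$ queries and $\tau\le(dT)^{-C}$. It also holds if every target $Y_j$ is perturbed by at most $(dT)^{-C}$ in $L^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Estimation.} There are at most $T^C$ cells, each of probability at least $T^{-C}$. While the residuals are bounded by $C\log T$, which we verify below, Lemma~\ref{lem:stability}(i) gives $|Y_j(z)|\le T^C(1+|z|)$. By Chebyshev's inequality and a union bound, all matrix estimates and cell means are within $(dT)^{-10}$ of their population values with probability at least $1-1/T$. Clipped and rescaled queries give the same accuracy. By Markov's inequality, so do targets with the stated perturbation. We work on this event.

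The population stack has its rows in the range of $U$. If no router has been chosen after merge $j$, the stack of $B_1,\dots,B_j$ thus has least singular value at most $2T^{-3}$. If a router is chosen, then $\|(I-UU^\top)\widehat U\|\le(dT)^{-6}$. After an orthogonal change of the hidden coordinates, $\|\widehat U-U\|\le2(dT)^{-6}$.

\emph{The router is chosen in time.} We claim that one of the following holds:
\begin{itemize}
\item no router is ever chosen, and $G_{0,T}(Z)\approx Z$;
\item it is chosen in a merge $j$ for which $n=n_{j-1}$ satisfies $n\le T/2$ and $G_{0,n}(Z)\approx Z$.
\end{itemize}
In case (a), this is Proposition~\ref{prop:nomotion}. In case (c), it follows from~\eqref{eq:identity} and Corollary~\ref{cor:stability}(i). In case (d), Lemma~\ref{lem:first} shows that the router is chosen in the first merge.

In case (b), we have $n\in\{0,2\}$, so it suffices to show that a router is chosen. By Corollary~\ref{cor:stability}, the law of $Y=G_{2,T}(\kappa_2Z)$ is within $CT^{-c}$ of $\nu$ in $W_2$. For every unit vector $u$, \eqref{eq:identity} and Lemma~\ref{lem:first} give
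\[
\Gamma(\nu)^2\le\E\ip u{Y-Z}^2+CT^{-c}\le h^{-2}|B_1u|+2|B_2u|+CT^{-c}.
\]
For small $c_0$, the least singular value of the stack is therefore at least $cT^{-2-2c_0}>2T^{-3}$. This proves the claim.

If no router is chosen, then $F_m(z)=\kappa_Tz\approx\T_{0,T}(z)$. It remains to treat the second alternative.

\emph{Each expert follows a teacher trajectory.} Fix a cube with center $\bar x$. For $i\ge j-1$, let $b_i$ be the value of $R_i$ on its cell, so $b_{j-1}=0$. Set $x^{(i)}=\kappa_{n_i}\bar x+U^\top b_i$. For $z$ in the cell with $|z|\le dT$, we have $U^\top z=\bar x+O(T^{-3})$. Equations~\eqref{eq:composite} and~\eqref{eq:target} give
\[
\kappa_{n_i}\bar x+U^\top Y_i(z)=G_{n_{i-1},n_i}\bigl(x^{(i-1)}+O(T^{-3})\bigr)+O(T^{-3}).
\]
The event $|z|>dT$ has probability at most $e^{-cT^2}$ and contributes $o(T^{-3})$ to the cell mean. Thus, up to $O(T^{-3})$, the point $x^{(i)}$ is an average of values of $G_{n_{i-1},n_i}$ on a ball of radius $O(T^{-3})$ about $x^{(i-1)}$.

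For $i<m$, this average is within $O(T^{-3})$ of a single such value. When $r=1$, this holds because a continuous image of an interval is an interval. In case (b), the only map concerned is $G_{0,2}$, which is $2$-Lipschitz on $|x|\le CM$ by Lemma~\ref{lem:moments}.

Concatenating these pieces, each $x^{(i)}$ is an average of endpoints of trajectories from $\kappa_n\bar x$ with defect $O(T^{-2})$. The component of $b_i$ orthogonal to $U$ consists only of accumulated estimation errors, so it is $O(T^{-2})$. Lemma~\ref{lem:stability}(i) gives $|b_i|\le C\log T$, as required above.

\emph{Conclusion.} Put $Z=U^\top z$. By the claim, $\kappa_nZ\approx\Phi_{\theta_n}(Z)$. With probability $1-O(T^{-1/2})$, the seed $z$ lies in a cell and $|z|\le dT$. On that event, $U^\top F_m(z)$ is an average of endpoints of trajectories from $\kappa_nZ$ with defect $1/T$. Corollary~\ref{cor:stability}(ii), with Cauchy--Schwarz on the complement, gives $U^\top F_m(z)\approx G_{0,T}(Z)$. The orthogonal components of $F_m$ and $\T_{0,T}$ differ by $O(T^{-2})$. This proves the first bound. The second follows from Corollary~\ref{cor:stability}(i) and $1-\kappa_T=O(1/T)$.
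\end{proof}

The term $\sqrt d/T$ is the teacher's own contraction of the Gaussian coordinates. In case (a), accuracy $\varepsilon$ is therefore reached at a cost polynomial in $d/\varepsilon$, regardless of the number of modes and of how many moments $\nu$ shares with a Gaussian.

\section{Hard mixtures for vanilla distillation and sequential BOOT}\label{sec:hard}

We now show that the variance conditions in Theorem~\ref{thm:main}(c),(d) cannot be dropped, even for much stronger learners. Section~\ref{sec:mixtures} constructs two mixtures with periodic targets, and Section~\ref{sec:lower} derives the lower bounds. In this section $r=1$, $L=4$, $d$ is large and $\Delta=1/d$. The number of steps $T$ is polynomial in $d$ and at least $d^{C_0}$, for a large absolute constant $C_0$.

\subsection{Two discretizations of a Gaussian}\label{sec:mixtures}

One can place a Gaussian on a lattice by restricting its density or by rounding its samples. Restriction makes each single step periodic. Rounding makes the full composite periodic. For merge $j$, define
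\[
g_j(x)=G_{n_{j-1},n_j}(x)-(\kappa_{n_j}/\kappa_{n_{j-1}})\,x .
\]

\begin{proposition}[Mixtures with periodic targets]\label{prop:mixtures}
There is a Gaussian mixture $\nu_{\rm B}$ and, if $\cos\theta_{T-1}\le e^{-d}$, a Gaussian mixture $\nu_{\rm V}$, each with $2d^2+1$ components and satisfying Assumption~\ref{as:data}, with the following properties.
\begin{enumerate}
\item[(i)] $|\lambda-1|\le T^{-1/2}$ for $\nu_{\rm B}$, and $\lambda-1\ge T^{-1/2}$ for $\nu_{\rm V}$.
\item[(ii)] For each mixture, $\E\cos(2\pi X/\ell)\ge0.9$ for some $\ell\in[0.9\Delta,\Delta]$.
\item[(iii)] Consider BOOT on $\nu_{\rm B}$ or vanilla distillation on $\nu_{\rm V}$. For every merge there are $\omega_j\in[d/2,d]$ and a polynomial-time computable function $\chi_j(u,b)$, $1$-periodic in $u$, as follows. Let $b$ be any random variable with $|b|\le d/4$, and $b=0$ if $j=1$. Let $e\sim\N(0,\epsilon^2)$ with $\epsilon\le1$, and put $\delta=d^C(\sqrt\epsilon+e^{-d/2})$. Then, with probability at least $1-\delta$,
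\[
|g_j(\kappa_{n_{j-1}}Z+b)-\chi_j(\omega_jZ+e,b)|\le\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mixtures}]
\emph{The restricted Gaussian.} Let $\nu_{\rm B}$ have density proportional to
\[
\varphi(x)\sum_{|i|\le d^2}\exp\bigl(-d^4(x-i\Delta)^2/2\bigr).
\]
Its components have variance $1/(1+d^4)$ and means $i\ell$, where $\ell=\Delta/(1+d^{-4})$. This gives (ii). Poisson summation and a Gaussian tail bound give $\lambda=1+O(e^{-cd^2})$ and $\E e^{X^2/4}=\sqrt2+o(1)$.

By reversibility of the Ornstein--Uhlenbeck semigroup, $p_\theta(x)/\varphi(x)$ is proportional to $M(\alpha x)$, where
\[
M(y)=\sum_{|i|\le d^2}e^{-(y-i\Delta)^2/(2\varsigma^2)},\qquad\varsigma^2=\sigma^2+d^{-4}.
\]
Hence $v_\theta(x)=\sigma(\log M)'(\alpha x)$. Let $M_\infty$ be the sum over all integers, which is $\Delta$-periodic. For $|y|\le d/2$, comparing the omitted terms with the term nearest to $y$ gives $(\log M)'=(\log M_\infty)'+O(e^{-cd^2})$. Moreover, $(\log M_\infty)''=-\varsigma^{-2}+\varsigma^{-4}V$, where $V\le C$ is the variance of $i\Delta$ under the normalized summands. Thus $|(\log M_\infty)''|\le Cd^8$.

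For BOOT, $g_1(x)=\sin(h)v_h(\kappa_1x)$ and $g_j=\sin(h_j)v_{\theta_j}$ for $j\ge2$. If $\theta_j\le\pi/4$, Poisson summation gives $(\log M_\infty)'=O(e^{-cd^2})$, and we take $\chi_j=0$ and $\omega_j=d$. Otherwise, with $\alpha,\sigma$ evaluated at $\theta_j$, we take
\[
\omega_j=\alpha\kappa_jd,\qquad\chi_j(u,b)=\sigma\sin(h_j)\,(\log M_\infty)'(\Delta u+\alpha b).
\]
The bound in (iii) holds whenever $|Z|\le d/4$ and $|e|\le\sqrt\epsilon$.

\emph{The rounded Gaussian.} Let $z_i=(i+\frac12)\Delta$ for $-d^2\le i<d^2$. We adjust the weights so that the $T$-step teacher switches modes exactly at these points. Let $\mathcal A$ be the compact convex set of vectors $(a_i)$ with $|a_i|\le\Delta/10$ and $a_{-1-i}=-a_i$. Let $q_a$ be the step function that jumps from $\kappa_Ti\Delta$ to $\kappa_T(i+1)\Delta$ at $z_i+a_i$. Its law $\nu_a=\law q_a(Z)$ is a symmetric mixture of point masses. Since $|q_a(z)|\le|z|+\Delta$, it satisfies Assumption~\ref{as:data}.

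Let $G^a$ be the map $G_{0,T}$ for $\nu_a$. It is odd and jointly continuous in $(a,z)$. It is strictly increasing in $z$: each step before the last has slope at least one in the coordinate $y=x/\cos\theta$, and the last step is a strictly increasing posterior mean.

Apply Lemma~\ref{lem:stability}(ii) with $b=1$, and take $C_0$ so large that $A\ge d^2$. At angle $\theta_*$, we have $|\alpha X+\sigma Z-X|\le\Delta/10$ unless $|Z|>2d$. The latter event has probability at most $2e^{-2d^2}$, which is less than the Gaussian mass of any interval of length $\Delta/20$ in $[-d-2,d+2]$. Since $\Phi_{\theta_*}$ is the increasing transport from $\N(0,1)$ to $p_{\theta_*}$, comparison of quantiles gives
\[
|\Phi_{\theta_*}(z)-q_a(z)|\le\Delta/10
\]
whenever $|z|\le d+1$ and $z$ is more than $\Delta/20$ from every jump.

On each side of $z_i+a_i$, within distance $\Delta/10$, there is such a point outside $E$. At these two points, $G^a$ lies on opposite sides of $\kappa_Tz_i$. The unique solution $\zeta_i(a)$ of $G^a(\zeta)=\kappa_Tz_i$ therefore satisfies $|\zeta_i(a)-z_i-a_i|\le\Delta/10$. It follows that
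\[
a\longmapsto\bigl(a_i+z_i-\zeta_i(a)\bigr)_i
\]
is a continuous map from $\mathcal A$ to itself. Brouwer's theorem gives $a$ with $\zeta_i(a)=z_i$ for all $i$. We set $\nu_{\rm V}=\nu_a$.

For the seed $z_i$, the posterior mean in the last step is the midpoint of two adjacent atoms. The atoms on each side therefore have total posterior mass at least $1/(4d^2)$. The posterior weight of an atom $\mu$ depends on the seed through the factor $e^{ty\mu}$, where $t=\tan\theta_{T-1}\ge e^d/2$ and $dy/dz\ge1$. Moving the seed by at least $e^{-d/2}$ thus changes the odds between the two sides by a factor of at least $\exp(\Delta e^{d/2}/4)$. Consequently,
\[
G_{0,T}(z)=\kappa_T\Delta\operatorname{round}(dz)+O(e^{-d})
\]
for all $|z|\le d$ at distance more than $e^{-d/2}$ from every $z_i$.

This proves (iii) with $\omega_1=d$ and $\chi_1(u,b)=\kappa_T\Delta(\operatorname{round}(u)-u)$, because $dZ$ modulo one has bounded density. Property (ii) holds with $\ell=\kappa_T\Delta$. Finally, Corollary~\ref{cor:stability}(i) and Sheppard's correction for rounding give $\lambda=1+\Delta^2/12+O(T^{-c})$, which proves (i) for large $C_0$.
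\end{proof}

\subsection{Lower bounds for sign-symmetric learners}\label{sec:lower}

Some restriction on the learner is needed. The first residual target is parallel to $w$, so a procedure that copies output directions into its input layer can bypass feature learning. We use the following form of the standard equivariance condition~\cite{ng,abbe}.

\begin{definition}[Sign-symmetric learner]
For a diagonal matrix $S$ with entries $\pm1$, the \emph{$S$-scrambled run} shows the learner $Sz$ in place of $z$, leaves the labels unchanged, and uses each returned function $\widetilde R_j$ as $R_j(z)=\widetilde R_j(Sz)$. A learner is \emph{sign-symmetric} if the law of its final student is the same for every $S$.
\end{definition}

Algorithm~1 is sign-symmetric. So is any residual branch that reads $z$ through a dense first layer $Wz$, with $W$ initialized at zero or with independent symmetric entries, and trained by gradient descent, SGD or Adam on any loss of $R_j(z)$ and $y$. Scrambling then just replaces $W$ by $WS$. The later layers are unrestricted. In particular, the expert offsets may be initialized from the true means, as they are in the noisiest teacher operator of~\cite{gaoli}.

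For sample-based learners, we use learning with errors (LWE) with a sign secret and inverse-polynomial noise. See~\cite{blprs,gvv} for its relation to standard LWE and lattice problems.

\begin{assumption}[LWE]\label{as:lwe}
Fix any $k>0$ and let $s$ be uniform on $\{\pm1\}^d$. Consider independent samples $(a,\ip as+e\bmod1)$, with $a$ uniform on $[0,1)^d$ and $e\sim\N(0,d^{-2k})$. No polynomial-size circuit family distinguishes them from uniform samples with advantage $1/4$ for all large $d$.
\end{assumption}

\begin{theorem}[Vanilla distillation and BOOT are incomparable]\label{thm:lower}
Let $w=d^{-1/2}(1,\dots,1)$. Consider BOOT on $\nu_{\rm B}$ or vanilla distillation on $\nu_{\rm V}$, run by a sign-symmetric learner whose residuals satisfy $|R_j|\le d/4$. Say that it succeeds if $W_2(\law F_m(z),p_{\rm data})\le1/(25d)$.
\begin{enumerate}
\item[(i)] A noisy-gradient learner with $Q$ queries succeeds with probability at most
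\[
C\Bigl(1+\frac{\sqrt Q}{\tau\eta}\Bigr)e^{-cd}.
\]
\item[(ii)] Suppose that Assumption~\ref{as:lwe} holds and $1/\eta$ is polynomial in $d$. Then no polynomial-time sample-based learner with polynomial-size students succeeds with probability at least $1/2$ for all large $d$.
\end{enumerate}
In contrast, Algorithm~1 succeeds with high probability and at polynomial cost with vanilla distillation on $\nu_{\rm B}$, with BOOT on $\nu_{\rm V}$, and with any doubling plan on both.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The last assertion follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:mixtures}(i), for large $C_0$.

\emph{Simulation from phases.} By symmetry, we may analyze the run scrambled by $S=\operatorname{Diag}(s)$ with $s$ uniform. Write $z$ for the input shown to the learner, $R$ for its previous returned function, and $Z=\ip sz/\sqrt d$. The noiseless label in merge $j$ is
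\begin{equation}\label{eq:label}
\frac{\kappa_{n_j}}{\kappa_{n_{j-1}}}R(z)+w\,g_j\bigl(\kappa_{n_{j-1}}Z+\ip w{R(z)}\bigr).
\end{equation}
A \emph{phase sample} of frequency $\omega$ is a pair $(z,u)$ with $u=\omega Z+e\bmod1$ and independent $e\sim\N(0,\epsilon^2)$. Given one of frequency $\omega_j$, replace the value of $g_j$ in~\eqref{eq:label} by $\chi_j(u,\ip w{R(z)})$ and add the output noise. This does not require $s$. By Proposition~\ref{prop:mixtures}(iii), the result is within total variation $2\delta/\eta$ of a true training pair, for every $s$ and every admissible $R$. In the \emph{null model}, $u$ is instead uniform and independent of $z$.

Success is also visible in phase samples. The function $\cos(2\pi\ip w\cdot/\ell)$ is $(2\pi/\ell)$-Lipschitz. By Proposition~\ref{prop:mixtures}(ii), a successful student has $\E\cos(2\pi\ip w{F_m}/\ell)\ge0.6$. For its final returned function $R$, frequency $\omega=\kappa_T/\ell$ and small $\epsilon$, it follows that
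\begin{equation}\label{eq:test}
\E\cos\bigl(2\pi u+2\pi\ip w{R(z)}/\ell\bigr)\ge0.6\,e^{-2\pi^2\epsilon^2}\ge\tfrac12 .
\end{equation}
In the null model, this expectation is zero. Every frequency used satisfies $\rho:=\omega/\sqrt d\ge\sqrt d/2$.

\emph{Part (i).} Take $\epsilon=2^{-d/2}$. Let $\phi(z,u)\in[-1,1]$ have Fourier coefficients $\phi_k(z)$ in $u$. Its expectations under the secret $s$ and under the null model differ by
\[
\mathcal D(s)=\sum_{k\ne0}e^{-2\pi^2k^2\epsilon^2}\,\E\bigl[\phi_k(z)e^{2\pi\mathrm ik\rho\ip sz}\bigr].
\]
For fixed $k\neq0$, the Gram matrix of the $2^d$ functions $e^{2\pi\mathrm ik\rho\ip sz}$ has positive entries and row sums $(1+e^{-8\pi^2k^2\rho^2})^d\le2$. Cauchy--Schwarz and Parseval's identity give
\begin{equation}\label{eq:sq}
\E_s|\mathcal D(s)|^2\le\frac C\epsilon\,2^{1-d}\sum_k\E|\phi_k|^2\le C2^{-d/2}.
\end{equation}

Run the learner with answers computed from simulated null pairs. Its transcript is then independent of $s$. Each query, averaged over the output noise, is a function $\phi(z,u)$ as above. Its true and null means differ by at most $|\mathcal D(s)|+4\delta/\eta$. By the chain rule, the KL divergence of the null transcript with respect to the true one, averaged over $s$, is at most $CQe^{-cd}/(\tau\eta)^2$. Under the null transcript, \eqref{eq:sq} shows that~\eqref{eq:test} holds for at most a fraction $C2^{-d/2}$ of secrets. Pinsker's inequality proves (i).

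\emph{Part (ii).} We convert LWE samples to phase samples by Gaussian preimage sampling, as in~\cite{gvv}. Given $(a,u)$, draw $x\in a+\mathbb Z^d$ with probability proportional to $e^{-|x|^2/(2\rho^2)}$, coordinate by coordinate, and output $(x/\rho,u)$. By Poisson summation, the normalizing sum is constant in $a$ up to a factor $1+O(de^{-2\pi^2\rho^2})$. Thus $z=x/\rho$ is exponentially close to $\N(0,I_d)$ in total variation. Moreover,
\[
\omega Z=\ip sx\equiv\ip sa\pmod1 .
\]
LWE samples therefore give phase samples of every required frequency with the same secret. Uniform samples give null samples. Carrying out these operations with polynomially many bits adds only negligible error.

Suppose that a polynomial-time learner succeeds with probability at least $1/2$. Choose $\epsilon=d^{-k}$ with $k$ so large that its number of samples times $\delta/\eta$ tends to zero. Simulate the learner, estimate the left side of~\eqref{eq:test} from $d$ fresh samples, and accept if the estimate exceeds $1/4$. This accepts LWE samples with probability at least $1/2-o(1)$ and uniform samples with probability $o(1)$, contradicting Assumption~\ref{as:lwe}.
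\end{proof}

Sequential consistency has the same spine as vanilla distillation, so the bounds on $\nu_{\rm V}$ apply to it when its earlier merges are exact. On that mixture, adding a single two-step merge before vanilla distillation reduces the noisy-gradient cost from exponential to polynomial.

\section{Conclusion}

We studied the optimization problem that operator merging poses for non-Gaussian data. With one hidden direction, a doubling plan exposes that direction to a linear fit before ignoring it causes an appreciable error. This gives a polynomial-time guarantee over all centered sub-Gaussian laws. Vanilla distillation and BOOT are each efficient on one side of a variance condition and have hard mixtures on the other. Long merges can therefore help optimization, and the plans that are best for Gaussian data need not be robust beyond it.

Several questions remain. Our exponents are not optimized, and for progressive distillation we analyzed the spine while assuming that the other merges are accurate. For $r>1$, we treated only the two-merge plan and required $\Gamma(\nu)$ to be bounded below. The vanilla lower bound uses an exponentially small last noise level. Neither lower bound covers students that tie input and output weights or inherit informative input weights from the teacher.

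\end{document}
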